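# Adapting to General Distribution Drift: Symmetries of the Label Shift Determine the Need for Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can adapt to online label shift from unlabeled data, provided that the class-conditional distributions never move. In a long deployment they do move. We study the problem in which the class prior fluctuates, every class-conditional drifts arbitrarily at speed $\Delta$, and only a fraction $\rho\ge0$ of the labels is revealed. We determine the minimax excess risk for every Markov-modulated label process with a known law. It is governed by the linear symmetries of that process, and exactly four regimes occur. To maintain an attainable excess risk $\varepsilon$ with a model class of complexity $d$, the required label rate is $0$, $e^{-\Theta(1/\Delta)}$, $\tilde\Theta(\Delta/\varepsilon^3)$ or $\Theta(d\Delta/\varepsilon^3)$, according to whether the symmetries form the trivial group, another finite group, an infinite group, or no group. In the first two regimes, we also give an algorithm that uses no online labels and does not know the amount of shift. Its *dynamic regret* under simultaneous change of priors and class-conditionals matches a new lower bound up to logarithmic factors.

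## 1 Introduction

A deployed model faces a distribution that keeps changing, and it rarely receives labels. Consider activity recognition on a phone. The proportions of walking, cycling and driving vary through the day. The sensor signature of each activity also changes, more slowly, as the device ages and its owner's habits change.

The first kind of change is well understood. Wu et al. [2] introduced online label shift, in which the class prior varies and the class-conditionals stay fixed. Bai et al. [1] built an unbiased risk estimator from unlabeled data and obtained $O(V_T^{1/3}T^{2/3})$ dynamic regret, where $V_T$ is the variation of the prior. Baby et al. [3] removed convexity for reweighted classifiers and proved a matching lower bound. These results need the offline data to remain representative of each class forever. Bai et al. left open what happens under more general change, and what a few online labels would add. Existing guarantees for more general change either deteriorate with the horizon [4, 5] or assume an unsupervised loss whose gradient is aligned with the true one [6].

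This paper asks how many labels are needed when the class-conditionals drift *arbitrarily*. If labels are i.i.d., the classes can exchange places without affecting the unlabeled stream. Label shift changes the picture, because it gives the hidden label sequence a statistical pattern. A mistaken description of the classes mixes them by some matrix $A$, and the mistake can be detected unless $A$ preserves the pattern. We call such matrices *symmetries*.

Our main result, Theorem 1, shows that symmetries are the only obstruction and determines their cost. With all labels, the optimal excess risk is of order $(d\Delta)^{1/3}$, as in classical learning under drift [7]. For a small target $\varepsilon$ above a constant multiple of this level, the label requirement is as follows.

| Label process | Symmetries | Necessary and sufficient label rate |
|---|---|---|
| asymmetric | only the identity | $0$ |
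| discrete | a nontrivial finite group | $e^{-\Theta(1/\Delta)}$ |
| continuous | an infinite group | $\tilde\Theta(\Delta/\varepsilon^3)$, independent of $d$ |
| degenerate | include a singular matrix | $\Theta(d\Delta/\varepsilon^3)$, as without unlabeled data |

No margin, cluster structure, parametric form or convexity is assumed. With two classes, *every* Markov-modulated label process that is not i.i.d. falls in the first two rows.

For those two rows we then return to the fully unlabeled setting and the dynamic regret of [1]. We obtain
$$\tilde O\Big(T^{2/3}\big(V_T+(d+\tau)C_T\big)^{1/3}+\sqrt{(d+\tau)T}\Big)$$
with high probability, where $C_T$ is the variation of the class-conditionals and $\tau$ is the time scale of the label pattern (Theorem 2). The algorithm knows neither $V_T$ nor $C_T$, and each of the three terms under the cube root is necessary (Theorem 3).

**Technical Contribution.** First, we show that the pattern determines the class-conditionals up to symmetry with *Lipschitz* stability, for every nondegenerate process (Lemmas 1 and 2). This rules out intermediate rates. Second, a symmetry that varies in time no longer preserves the law of the stream. Our lower bounds show how an adversary can nevertheless hide one (Remark 2). Third, our online estimator recalibrates itself so that its error bound does not depend on its previous error (Remark 3).

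## 2 Problem Formulation

**Problem Setup.** There are $K\ge2$ classes. At round $t$ the environment has a prior $\mu_t$ and class-conditionals $P_t=(P_{t,1},\dots,P_{t,K})$. The sequence $(P_t)$ is fixed in advance. The learner picks $w_t\in\mathcal W$. Then $y_t\sim\mu_t$ and $x_t\sim P_{t,y_t}$ are drawn, independently across rounds given the priors. The learner sees $x_t$, and independently with probability $\rho$ it also sees $y_t$. The loss $\ell(w,x,y)\in[0,1]$ is arbitrary.

**Assumption 1 (Complexity).** A known class $\mathcal F$ of $[0,1]$-valued functions contains the constant $1$ and every $\ell(w,\cdot,k)$. For all points $x_1,\dots,x_n$ and Rademacher signs $\epsilon_s$, we have $\mathbb E\sup_{f\in\mathcal F}|\sum_s\epsilon_sf(x_s)|\le\sqrt{dn}$.

As usual, suprema are taken to be measurable and attained. For a tuple $P$ of signed measures, write $Pf$ for the row vector $(P_kf)_k$, and put $\|P\|_{\mathcal F}=\sup_{f\in\mathcal F}\max_k|P_kf|$. For a matrix $A$, define $PA$ by $(PA)f=(Pf)A$. For $\psi:\mathcal X\to\mathbb R^K$, the *confusion matrix* $P[\psi]$ has entries $P[\psi]_{jk}=P_k\psi_j$. We use the operator norm for matrices acting on $\mathbb R^K$ and the Euclidean norm for tensors.

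**Assumption 2 (Distinguishable classes).** For each $t$ there is $f\in\mathcal F^K$ with $\sigma_{\min}(P_t[f])\ge\sigma$.

In [1], the initial classifier must have an invertible confusion matrix. Here the witness $f$ is unknown and may change every round, so the initial classifier may become useless.

**Assumption 3 (Markov-modulated label shift).** The prior $\mu_t$ is a fixed function of a hidden stationary Markov chain $Z_t$ on a Polish space. For some $r$, the $r$-step transition laws from any two states are within total variation $1/2$. All entries of $\bar\mu=\mathbb E\mu_t$ are positive.

This includes the Bernoulli shift in the experiments of [1]. The labels themselves need not be Markov. Section 3.3 replaces Assumption 3 by a condition on the individual sequence of priors.

**Performance Measure.** Let $R_t(w)=\sum_k\mu_{t,k}P_{t,k}\ell(w,\cdot,k)$. The dynamic regret and the two variations are
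$$\mathrm{Reg}_T=\sum_{t=1}^T\big(R_t(w_t)-\min_wR_t(w)\big),\qquad V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_1,\qquad C_T=\sum_{t=1}^T\|P_t-P_{t-1}\|_{\mathcal F}.$$
Under Assumption 3, let $\bar R_t$ be the risk with $\bar\mu$ in place of $\mu_t$. This is the risk under the unconditional law of $(x_t,y_t)$. The minimax steady-state excess risk is
$$\mathcal E(d,\Delta,\rho)=\sup_{(\mathcal X,\mathcal W,\ell,\mathcal F,P_0)}\ \limsup_{t\to\infty}\ \inf_{\text{learner}}\ \sup_{P_1,\dots,P_t}\mathbb E\big[\bar R_t(w_t)-\min_w\bar R_t(w)\big].$$
The suprema respect Assumptions 1 and 2 and the constraint $\|P_s-P_{s-1}\|_{\mathcal F}\le\Delta$. The learner knows $P_0$ and the law of the label process, but never sees the priors.

**Remark 1 (Two measures).** Dynamic regret includes the cost of following $\mu_t$, which is present even when $P_t$ is known. The quantity $\mathcal E$ isolates the cost of following $P_t$. Our upper bounds on it estimate $P_t$ in $\|\cdot\|_{\mathcal F}$, so they apply to the risk under any given prior.

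## 3 Proposed Approach

We first build a risk estimator that is accurate up to a symmetry. We then determine the cost of resolving that symmetry, and finally give an adaptive online algorithm.

### 3.1 Risk Estimator from the Pattern of Label Shift

Under Assumption 3, the law of $m$ consecutive labels is the tensor $p_m=\mathbb E[\mu_1\otimes\cdots\otimes\mu_m]$. Let $\mathcal A=\{A\in\mathbb R^{K\times K}:\mathbf 1^\top A=\mathbf 1^\top\}$, where negative entries are allowed. The set of **symmetries** is
$$\mathcal S=\{A\in\mathcal A:\ A^{\otimes m}p_m=p_m\text{ for all }m\}.$$
If $A\in\mathcal S$, the fixed class-conditionals $P$ and $PA$ generate unlabeled streams with the same law.

The set $\mathcal S$ is closed under products, and under inverses when they exist. We call the process *degenerate* if $\mathcal S$ contains a singular matrix. Otherwise $\mathcal S$ is a group. We then call the process *asymmetric*, *discrete* or *continuous* according to whether this group is trivial, finite and nontrivial, or infinite.

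**Examples** (verified in Appendix B.2).

- With two classes, the process is degenerate exactly when the labels are i.i.d. Otherwise $|\mathcal S|\le2$.
- Suppose the prior is redrawn from a law $\Pi$ with probability $1/L<1$ each round, and is otherwise kept. The process is asymmetric if $\Pi$ is Dirichlet with distinct parameters, and discrete if $\Pi$ is a symmetric Dirichlet. It is continuous if $K=3$ and $\Pi$ is uniform on a circle. It is degenerate if the support of $\Pi$ does not span $\mathbb R^K$.

For an order-$m$ tensor $p$, let $p_{(i)}\in\mathbb R^{K\times K^{m-1}}$ be the matrix whose rows are indexed by its $i$-th coordinate.

**Lemma 1.** *Suppose $\mathcal S$ is a group. There are $m$ and $i$ such that $p=p_m$ has the following properties.*

1. *The matrix $p_{(i)}$ has rank $K$.*
2. *On every bounded subset of $\mathcal A$, $\operatorname{dist}(B,\mathcal S)=O(\|B^{\otimes m}p-p\|)$.*
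3. *If $\mathcal S$ is infinite, there is $X\ne0$ with $e^{\theta X}\in\mathcal S$ for all real $\theta$.*

**Probes.** A *probe of size $b$* is a map $\psi:\mathcal X\to\mathbb R^K$ with $\mathbf 1^\top\psi\equiv1$, each of whose coordinates is a linear combination of members of $\mathcal F$ with absolute coefficient sum at most $b$. Note that $P_t[\psi]\in\mathcal A$. Given $f\in\mathcal F^K$ and an invertible matrix $F$, set
$$\phi=(I-\mathbf 1\mathbf 1^\top/K)F^{-1}f+\mathbf 1/K,\quad\text{so that}\quad P_t[\phi]-I=(I-\mathbf 1\mathbf 1^\top/K)(F^{-1}P_t[f]-I).\tag{1}$$
Taking $F=P_t[f]$ shows that some probe of size $1+\sqrt K/\sigma$ has confusion matrix exactly $I$.

**The Estimator.** The learner tosses fair coins $\zeta_s\in\{0,1\}$. Rounds with $\zeta_s=0$ are held out for Section 3.3. For $n\le t-m$, let $\mathcal I=\{t-m-n+1,\dots,t-m\}$. For a function $g$ of $m$ points $(x^1,\dots,x^m)$, let
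$$\hat{\mathbb E}_{t,n}\,g=\frac{2^m}n\sum_{s\in\mathcal I}\zeta_s\cdots\zeta_{s+m-1}\,g(x_s,\dots,x_{s+m-1}).$$
With $p_{(i)}^+$ denoting the pseudoinverse, define
$$\hat q(\psi)=\hat{\mathbb E}_{t,n}\Big[\bigotimes_{j}\psi(x^j)\Big],\qquad \hat P^\psi f=\hat{\mathbb E}_{t,n}\Big[f(x^i)\Big(\bigotimes_{j\ne i}\psi(x^j)\Big)^{\!\top}\Big]p_{(i)}^+.\tag{2}$$
We will choose $\psi$ so that $\hat q(\psi)$ is close to $p$. The second formula then gives each point a signed pseudo-label computed from its neighbors. Taking $f=\ell(w,\cdot,k)$ estimates the class-wise risks. The accuracy is controlled by
$$\xi_{t,n}=\sup_{f_1,\dots,f_m\in\mathcal F}\Big|\hat{\mathbb E}_{t,n}\prod_jf_j(x^j)-\big\langle p,\ P_tf_1\otimes\cdots\otimes P_tf_m\big\rangle\Big|.$$
Write $c_t(n)=\max_{t-m-n<s\le t}\|P_s-P_t\|_{\mathcal F}$ and $\pi_t(n)=\|\frac1n\sum_{s\in\mathcal I}\mu_s\otimes\cdots\otimes\mu_{s+m-1}-p\|$.

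**Lemma 2.** *Let $p$ be a probability tensor such that $p_{(i)}$ has rank $K$. The constants below depend only on $K$, $m$, $\|p_{(i)}^+\|$, the probe size and $\|A\|$.*

1. *For every probe $\psi$, with $B=P_t[\psi]$, and every $A$ with $A^{\otimes m}p=p$,*
$$\|\hat q(\psi)-B^{\otimes m}p\|=O(\xi_{t,n}),\qquad\|\hat P^\psi A-P_t\|_{\mathcal F}=O(\xi_{t,n}+\|B-A\|).$$
2. *Given the priors, $\xi_{t,n}=O(\sqrt{(d+u)/n}+c_t(n)+\pi_t(n))$ with probability at least $1-e^{-u}$.*
3. *Under Assumption 3 with $p=p_m$, $\pi_t(n)=O(\sqrt{r(1+u)/n})$ with probability at least $1-e^{-u}$.*

Both lemmas are proved in Appendix B. Part 1 of Lemma 2 is deterministic, so the probe may depend on the data.

### 3.2 Four Regimes of Adaptation

In this subsection, constants depend only on $\sigma$ and the label process.

**Theorem 1.** *Fix a label process satisfying Assumption 3. There is $\sigma_0>0$ such that, for each $\sigma\le\sigma_0$, there is $c>0$ for which the following holds whenever $d\ge4K$, $0<d\Delta\le c$ and $\rho\in[0,1]$.*

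1. ***Asymmetric.*** *$\mathcal E\asymp(d\Delta)^{1/3}$ for every $\rho$, including $\rho=0$.*
2. ***Discrete.*** *$\mathcal E\asymp(d\Delta)^{1/3}$ if $\rho\ge e^{-c/\Delta}$, and $\mathcal E\asymp1$ if $\rho\le e^{-2/\Delta}$.*
3. ***Continuous.***
$$(d\Delta)^{1/3}+\min\Big\{1,\Big(\frac{\Delta}{\rho\log^2(1/\Delta)}\Big)^{1/3}\Big\}\ \lesssim\ \mathcal E\ \lesssim\ (d\Delta)^{1/3}+\min\Big\{1,\Big(\frac\Delta\rho\Big)^{1/3}\Big\}.$$
4. ***Degenerate.*** *$\mathcal E\asymp\min\{1,(d\Delta/\rho)^{1/3}\}$.*

*The upper bounds hold for every $\sigma>0$. The lower bounds hold for losses that are linear in $w$.*

The proof is in Appendix C. In the first three regimes, the unlabeled stream determines $P_t$ up to a symmetry at the fully supervised rate. Labels are needed only to identify one element of $\mathcal S$, a task whose size does not depend on $d$. In the degenerate regime, a whole combination of class-conditionals is invisible, and unlabeled data do not improve the worst-case rate.

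**Remark 2 (Hiding a symmetry that varies in time).** For a continuous process, the adversary moves along $Pe^{\theta X}$. Up to logarithms, each unlabeled round then carries information of order $\Delta^2$, so a constant displacement leaks only about $\Delta$ in total. This resembles the Mermin–Wagner argument in statistical physics [11]. For a discrete process, a path from $P$ to $PA$ must leave the orbit, and the resulting change can be seen. The adversary hides it at a random place among exponentially many, where it looks like a chance fluctuation.

### 3.3 Adaptive Algorithm with Optimal Dynamic Regret

We now set $\rho=0$ and allow an individual sequence of priors. Call a probability tensor $p$ **$\kappa$-rigid**, for $\kappa\ge1$, if $\sigma_K(p_{(i)})\ge1/\kappa$ for some $i$ and
$$\|B-I\|\le\kappa\|B^{\otimes m}p-p\|\quad\text{for all }B\in\mathcal A\text{ with }\|B-I\|\le1/\kappa.$$

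**Assumption 4 (Label pattern).** For a known $\kappa$-rigid $p$ and every interval $\mathcal I\subseteq[T-m]$,
$$\Big\|\frac1{|\mathcal I|}\sum_{s\in\mathcal I}\mu_s\otimes\cdots\otimes\mu_{s+m-1}-p\Big\|\le\sqrt{\tau/|\mathcal I|}+\varepsilon_0.$$

By Lemmas 1 and 2, every asymmetric or discrete process satisfies this with probability $1-\delta$, with $\tau=O(r\log(T/\delta))$ and $\varepsilon_0=0$. A sequence of period $L$ whose average tensor is rigid satisfies it with $\tau=O(L)$. The slack $\varepsilon_0$ allows $p$ to be an estimate. For two classes, a nonzero covariance between adjacent labels gives rigidity with $m=2$ (Lemma 5).

In this subsection, constants depend only on $K,m,\sigma,\kappa$. Put $\bar d=d+\tau+\log(T/\delta)$, with $\delta\le1/3$. Let $c_0$ be a small constant, and let $n_0$ be the least power of two that is at least $\bar d/c_0^2$. The algorithm uses two routines given in Appendix E. The routine $\mathrm{Probe}(\hat P)$ returns a probe whose confusion matrix is near $I$ when $\hat P$ is accurate. The routine $\mathrm{Select}$ is Lepski's rule for choosing a window [13].

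**Algorithm 1.** Start from an offline estimate $\hat P_0$. For $t\le n_0+m$, set $\hat P_t=\hat P_0$ and $\phi_t=\mathrm{Probe}(\hat P_0)$, and play any model. At later rounds, let $n$ range over the powers of two up to $t-m$.

1. For each $n$, choose $M\in\mathcal A$ with $\|M-I\|\le1/(3\kappa)$ to minimize $\|\hat q(M\phi_{t-1})-p\|$. Let $\hat P^{(n)}$ be the estimator (2) with probe $M\phi_{t-1}$.
2. Set $\hat P_t=\mathrm{Select}(\{\hat P^{(n)}\})$ and $\phi_t=\mathrm{Probe}(\hat P_t)$.
3. Set $\hat\mu^{(n)}=\frac2n\sum_{s=t-n}^{t-1}(1-\zeta_s)\phi_t(x_s)$ and $\hat\mu_t=\mathrm{Select}(\{\hat\mu^{(n)}\})$.
4. Play a minimizer of $\sum_k\hat\mu_{t,k}\hat P_{t,k}\ell(w,\cdot,k)$.

Step 1 optimizes over fewer than $K^2$ variables. Optimization over $\mathcal F$ and $\mathcal W$ takes $O(\log^2T)$ calls per round to an oracle for empirical risk minimization with signed weights.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Suppose that $\|\hat P_0-P_0\|_{\mathcal F}\le c_0$, and that $\|P_s-P_t\|_{\mathcal F}\le c_0$ whenever $|s-t|\le\bar d/c_0^3$. With probability at least $1-\delta$, Algorithm 1 satisfies*
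$$\mathrm{Reg}_T=O\Big(T^{2/3}\big(V_T\log(T/\delta)+\bar d\,C_T\big)^{1/3}+\sqrt{\bar d\,T}+\varepsilon_0T\Big).$$
*It does not need to know $V_T$, $C_T$ or $\varepsilon_0$.*

For example, take two classes, $d\le\sqrt T$, and a prior that switches between two fixed values with probability $T^{-1/2}$. This is the shift intensity in the experiments of [1]. The bound becomes $\tilde O(T^{5/6}(1+C_T)^{1/3})$. For evenly spread drift it remains sublinear until $C_T$ is nearly $\sqrt T$, whereas [1, 3] assume $C_T=0$.

**Remark 3 (No accumulation of error).** The previous estimate only has to place the probe within a fixed neighborhood of the identity. Step 1 then resets the error to the level of the current noise. This is also why the offline estimate needs only constant accuracy. Some restriction on the speed of drift is unavoidable, since a jump from $P$ to $PA$ can be invisible when $A$ is a symmetry.

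**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Let $d\ge2$, $\tau\ge c_1$, $C\ge1$, $V\ge c_1T/\tau$ and $V+(d+\tau)C\le T$. There are a binary task with the $0/1$ loss and a $120$-rigid pattern of order two such that every learner without online labels has*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\big(T^{2/3}(V+(d+\tau)C)^{1/3}\big)$$
*in some environment with $V_T\le V$ and $C_T\le C$. This environment satisfies the hypotheses of Theorem 2 with $\sigma=1/4$, $\varepsilon_0=0$ and $\hat P_0=P_0$.*

Both proofs are in Appendix D. The terms $V$ and $dC$ are necessary even when all labels are revealed. Thus, up to logarithms, the absence of labels costs at most the replacement of $d$ by $d+\tau$.

## 4 Conclusion

The label shift assumption keeps the class-conditionals fixed. We showed that a stable pattern in the priors can take its place, and that the symmetries of the pattern determine how many labels are still needed. When there are finitely many symmetries, near-optimal dynamic regret under gradual drift is attainable with no online labels.

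Our results assume knowledge of the pattern, exact in Theorem 1 and approximate in Theorem 2. The constants can be exponential in its order $m$, and we have not optimized their dependence on $K$. A logarithmic gap remains in the continuous regime. Extending the classification to processes that do not mix is open.

---

# Supplementary Material

Appendix A discusses related work. Appendices B, C and D contain the proofs for Sections 3.1, 3.2 and 3.3. Appendix E collects technical lemmas.

## A Related Work and Discussion

**Adaptation without Labels.** Regret guarantees are known when $P(x\mid y)$ is fixed [1, 2, 3] or when $P(y\mid x)$ is fixed [14]. We allow both to change and restrict the label process instead, so neither setting contains the other. Analyses of gradual self-training allow general drift, with errors that grow exponentially [4] or linearly [5] in the number of steps. Zhou et al. [6] study recovery under an aligned proxy loss, where temporal correlation reduces the effective sample size. Here that correlation is the source of supervision. Jhawar and Wang [15] characterize when all environments compatible with the unlabeled evidence share an optimal action. Our results describe this ambiguity explicitly and quantify its cost under drift.

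**Identification from Dependence.** Hidden Markov models with full-rank transitions and linearly independent emissions are identifiable up to permutation [16]. Changing priors can also identify classes under anchor-type conditions [17]. Two ingredients of our estimator come from this area. Matching predictions to known label statistics is used in unsupervised sequence classification [8] and blind equalization [18]. Using neighboring observations as additional views is the multi-view method of moments [9], applied to risk estimation in [10]. The new results here are the classification of label processes, the stability of estimation modulo their symmetries, and the minimax rates under drift.

**Learning under Drift.** The supervised rate $(d\Delta)^{1/3}$ is classical [7]. Our window selection follows [13, 20, 21]. Mazzetto et al. [19] track drifting accuracies without labels, using at least three conditionally independent labelers that each remain better than chance. We have one observation per round and no classifier that is guaranteed to remain useful.

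## B Omitted Proofs for Section 3.1

### B.1 Proof of Lemma 1

Let $\mathcal S_m=\{A\in\mathcal A:A^{\otimes m}p_m=p_m\}$. Summing out the last coordinate gives $\mathcal S_{m+1}\subseteq\mathcal S_m$. These are real algebraic sets, so Hilbert's basis theorem gives $\mathcal S_m=\mathcal S$ for all large $m$.

*Part 1.* Let $U_{m,i}$ be the column space of $(p_m)_{(i)}$. Summing out a coordinate other than $i$ can only shrink this space. By stationarity, the spaces $U_{2j-1,j}$ therefore increase with $j$. Their eventual value $U$ contains every $U_{m,i}$, and in particular contains $\bar\mu$.

Suppose $0\ne v\perp U$. Since $\mathbf 1^\top\bar\mu=1$, the vector $v$ is not parallel to $\mathbf 1$. Choose $u$ with $\mathbf 1^\top u=0$ and $v^\top u=1$. Then $I-uv^\top\in\mathcal A$ is singular. It fixes $U$ pointwise, so it belongs to $\mathcal S$, a contradiction. Hence $U=\mathbb R^K$. Fix a large odd $m$ and let $i$ be its middle position.

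*Part 2.* On the space $\{X:\mathbf 1^\top X=0\}$ define $\mathcal L(X)=\sum_jX^{(j)}p$, where $X^{(j)}$ acts on coordinate $j$. Let $\mathfrak g=\ker\mathcal L$, and let $\mathfrak h$ be a complement of $\mathfrak g$. For $X\in\mathfrak g$,
$$(e^X)^{\otimes m}p=\exp\Big(\sum_jX^{(j)}\Big)p=p,$$
so $e^X\in\mathcal S_m=\mathcal S$.

Fix $A\in\mathcal S$. By the inverse function theorem, every $B\in\mathcal A$ near $A$ equals $e^Ye^XA$ for small $Y\in\mathfrak h$ and $X\in\mathfrak g$. Then
$$\operatorname{dist}(B,\mathcal S)=O(\|Y\|),\qquad B^{\otimes m}p-p=\mathcal L(Y)+O(\|Y\|^2).$$
Since $\mathcal L$ is injective on $\mathfrak h$, the claimed inequality holds near $A$. It also holds near each point outside $\mathcal S$, by continuity. Compactness gives a uniform constant.

*Part 3.* If $\mathfrak g=0$, the preceding display shows that every point of $\mathcal S$ is isolated. A real algebraic set has finitely many connected components [22], so $\mathcal S$ is finite. If $\mathcal S$ is infinite, we may therefore take any nonzero $X\in\mathfrak g$. ∎

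### B.2 The Examples

Let $K=2$ and $e=(1,-1)^\top$. A symmetry fixes $p_1=\bar\mu$ and maps $e$ to $ae$ for some scalar $a$. In the basis $(\bar\mu,e)$, the entries of $p_m$ are the centered mixed moments of the labels at distinct times. The map multiplies each moment of order $j$ by $a^j$. If all moments of positive order vanish, the labels are i.i.d. and $a=0$ is allowed. Otherwise $a\in\{1,-1\}$.

For the redrawn prior, $p_m$ is a convex combination of tensor products of the moments of $\Pi$, in which the $m$-th moment has positive weight. By induction on $m$, a matrix $A$ is a symmetry exactly when it preserves all moments of $\Pi$, that is, when it maps $\Pi$ to itself. If the support spans $\mathbb R^K$, such an $A$ is invertible. If it does not, the construction in B.1 gives a singular symmetry. For a Dirichlet law, $A$ maps the simplex onto itself, so it is a permutation that preserves the parameters. For the circle, every rotation about its center is a symmetry.

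### B.3 Proof of Lemma 2

*Part 1.* Expand each coordinate of $\psi$ over $\mathcal F$. Multilinearity gives the first claim. It also gives, uniformly in $f\in\mathcal F$,
$$\hat P^\psi f=(P_tf)\,p_{(i)}\big(B^{\otimes(m-1)}\big)^\top p_{(i)}^++O(\xi_{t,n}).$$
The identity $A^{\otimes m}p=p$ reads $Ap_{(i)}(A^{\otimes(m-1)})^\top=p_{(i)}$. Multiplying by $p_{(i)}^+$ shows that $A$ is invertible and that $p_{(i)}(A^{\otimes(m-1)})^\top p_{(i)}^+=A^{-1}$. Replace $B$ by $A$ in the display, at cost $O(\|B-A\|)$, and multiply by $A$ on the right.

*Part 2.* Split $\mathcal I$ into residue classes modulo $m$. Within each class, the summands are independent given the priors. The product of $m$ numbers is $\sqrt m$-Lipschitz on $[0,1]^m$. The vector-contraction inequality [23] states that composition with an $a$-Lipschitz map has Rademacher average at most $\sqrt2a$ times that of the coordinates, taken with independent signs.

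Symmetrization and Assumption 1 therefore bound the expected uniform deviation of $\hat{\mathbb E}_{t,n}\prod_jf_j$ from its mean by $O(\sqrt{d/n})$. McDiarmid's inequality adds $O(\sqrt{(1+u)/n})$. The summand at $s$ has mean
$$\langle\mu_s\otimes\cdots\otimes\mu_{s+m-1},\ P_sf_1\otimes\cdots\otimes P_{s+m-1}f_m\rangle.$$
Replacing each conditional by $P_t$ costs at most $m\,c_t(n)$. Replacing the average tensor by $p$ then costs $O(\pi_t(n))$.

*Part 3.* By [24], a function of the chain with bounded differences $a_s$ deviates from its mean by $x$ with probability at most $2\exp(-2x^2/(9r\sum_sa_s^2))$. Apply this to each entry of the average tensor, with $a_s=m/n$ on $n+m-1$ coordinates. The same argument with $m=1$ applies to averages of $\mu_s$. ∎

## C Omitted Proofs for Section 3.2

### C.1 Upper Bounds in Theorem 1

A minimizer of $\sum_k\bar\mu_k\hat P_k\ell(w,\cdot,k)$ has excess risk at most $2\|\hat P-P_t\|_{\mathcal F}$, and always at most $1$. It therefore suffices to estimate $P_t$ for large $t$.

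Suppose first that $\mathcal S$ is a group, and take $p$ from Lemma 1. The *fitted probe* for $(t,n)$ minimizes $\|\hat q(\psi)-p\|$ over probes of size $1+\sqrt K/\sigma$. One candidate has confusion matrix $I$, so the minimum is $O(\xi_{t,n})$. Lemmas 1 and 2 then give $A\in\mathcal S$ of bounded norm with
$$\|P_t[\psi]-A\|+\|\hat P^\psi A-P_t\|_{\mathcal F}=O(\xi_{t,n}).\tag{3}$$
Also, $\|\hat P^\psi\|_{\mathcal F}=O(1)$ always. By Lemma 2, with probability at least $1-2e^{-u}$,
$$\xi_{t,n}=O\big(\sqrt{(d+u)/n}+n\Delta\big).\tag{4}$$
Below, $\psi$ and $A$ refer to the window $n_*=\lceil d^{1/3}\Delta^{-2/3}\rceil$, for which $\mathbb E\,\xi_{t,n_*}=O((d\Delta)^{1/3})$.

**Asymmetric case.** Here $A=I$, so we output $\hat P^\psi$.

**Continuous case.** We may assume $\rho>0$. Sum over the $H=\lceil(\rho\Delta^2)^{-1/3}\rceil$ rounds preceding the window of $\psi$, and let the $k$-th column of $\hat A$ be
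$$\frac1{\rho H\bar\mu_k}\sum_s\mathbb 1\{s\text{ is labeled},\ y_s=k\}\,\psi(x_s).\tag{5}$$
Given the priors and $\psi$, the summands are independent, and (5) has variance $O(1/(\rho H))$. Its mean differs from the $k$-th column of $P_t[\psi]$ by
$$O\Big((H+n_*)\Delta+\Big\|\frac1H\sum_s\mu_s-\bar\mu\Big\|\Big).$$
The last norm has expectation $O(H^{-1/2})$. By (3), the output $\hat P^\psi\hat A$ has expected error $O((d\Delta)^{1/3}+(\Delta/\rho)^{1/3})$.

**Discrete case.** Choose a constant $\gamma$ so small that every $O(\gamma)$ error below is less than half the minimum distance in $\mathcal S$. Let $n$ be a small constant multiple of $\gamma/\Delta$. When $d\Delta$ is small, (4) gives $\xi_{s,n}\le\gamma$ except with probability $2e^{-c'/\Delta}$, for some $c'>0$.

Put $H=\lceil1/(\rho\Delta)\rceil$ and $s_0=t-H$. If $\rho\ge e^{-c'/(2\Delta)}$, the event $\mathcal G$ that $\xi_{s,n}\le\gamma$ for all $s\in[s_0,t]$ has probability $1-O(\Delta)$.

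Let $\psi_s$ be the fitted probe for $(s,n)$, and let $A_s$ be its symmetry in (3). On $\mathcal G$,
$$\hat P^{\psi_s}[\psi_{s+1}]=A_{s+1}A_s^{-1}+O(\gamma).$$
Round these observable matrices to $\mathcal S$ and multiply them. This gives $\Gamma_s\in\mathcal S$, determined by the data before round $s$, which equals $A_sA_{s_0}^{-1}$ on $\mathcal G$. Hence on $\mathcal G$ every matrix $P_s[\Gamma_s^{-1}\psi_s]$ equals $A_{s_0}+O(\gamma)$.

Now form (5) over $s_0\le s<t$, with $\Gamma_s^{-1}\psi_s(x_s)$ in place of $\psi(x_s)$. Given the priors, its deviation from the sum of its conditional means is a martingale with second moment $O(1/(\rho H))=O(\Delta)$. On $\mathcal G$, that sum equals $A_{s_0}+O(\gamma+\|\frac1H\sum_s\mu_s-\bar\mu\|)$. By Chebyshev's inequality, rounding recovers $A_{s_0}$ except with probability $O(\Delta)$.

Outside this failure event, the learner has $P^\circ=\hat P^{\psi_t}\Gamma_tA_{s_0}=P_t+O(\gamma)$. It rounds $P^\circ[\psi]$ to $\hat A\in\mathcal S$ and outputs $\hat P^\psi\hat A$. If $\xi_{t,n_*}\le\gamma$, then $\hat A=A$ and the error is $O(\xi_{t,n_*})$. Otherwise the error is $O(1)$, which is again $O(\xi_{t,n_*})$. The expected error is $O((d\Delta)^{1/3}+\Delta)$.

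**Degenerate case.** For $\rho>0$, define $\hat P_kf$ by (5), with $f$ in place of $\psi$, over the last $H$ rounds. Symmetrization, with Assumption 1 applied to the labeled points, bounds the expected error by $O(\sqrt{d/(\rho H)}+H\Delta)$. Take $H=\lceil(d/\rho)^{1/3}\Delta^{-2/3}\rceil$. ∎

### C.2 Lower Bounds in Theorem 1

Let $\mathcal X=[J]\times\{\pm1\}$, and let $\mathcal F$ contain all $[0,1]$-valued functions. By Cauchy–Schwarz, Assumption 1 holds when $2J\le d$. For $N\in\mathbb R^{J\times K}$ and small $\eta>0$, set
$$P^N_k(j,z)=\frac{1+z\eta N_{jk}}{2J}.$$
Then $P^{NA}=P^NA$ for every $A\in\mathcal A$.

**The supervised bound.** Take $J=K\lfloor d/(2K)\rfloor$ and $\eta=1/4$. Let $N^0$ be a stack of identity matrices, let $v$ be a unit vector, and draw $\beta$ uniformly from $\{\pm1\}^J$. For $\theta\le1/(2\sqrt K)$, use the path
$$N_s=N^0+\theta_s\beta v^\top,\qquad\theta_s=(\theta-(t-s)\Delta)_+.$$
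Its speed is at most $\Delta$. The indicators of $\{j\equiv k\bmod K,\ z=1\}$ have confusion matrix $(\mathbf 1\mathbf 1^\top+\eta\bar N)/(2K)$, where $\|\bar N-I\|\le1/2$. So Assumption 2 holds for $\sigma\le\eta/(4K)$.

For $w\in[-1,1]^J$, let
$$\ell(w,(j,z),k)=\tfrac12-\tfrac14w_j\operatorname{sign}(v_k)(z-\eta N^0_{jk}).$$
The excess risk at time $t$ is
$$\frac{\eta\theta}{4J}\Big(\sum_k\bar\mu_k|v_k|\Big)\sum_j(1-w_j\beta_j).$$
Reveal all labels. Flipping $\beta_j$ costs KL divergence $O(\theta^2/J)$ in each of at most $\theta/\Delta$ rounds. Take $\theta$ to be a small multiple of $(d\Delta)^{1/3}$. Pinsker's inequality gives $\mathbb E[w_j\beta_j]\le1/2$, so $\mathcal E=\Omega((d\Delta)^{1/3})$ in every regime.

**Degenerate case.** Choose $v$ above with $v^\top A=0$ for a singular $A\in\mathcal S$. Then $v^\top(p_m)_{(i)}=0$ for all $m$ and $i$.

Given the set of labeled rounds, the law of the observations is obtained by applying one channel to each coordinate of $p_{t-1}$. At an unlabeled round, this channel is $P^{N^0}+g_sv^\top$ for some vector $g_s$. Its second term annihilates the tensor. We may thus remove the perturbation from every unlabeled round without changing the law.

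After doing so, reveal all labels. The divergence for flipping $\beta_j$ is now $O(\rho\theta^3/(J\Delta))$. Take $\theta$ to be a small multiple of $\min\{1,(d\Delta/\rho)^{1/3}\}$.

**Preparation for the other two cases.** We use the following reduction. Suppose a constant path at $P$ and a mixture of paths ending at $P'$ give observation laws within total variation $1/2$. Then
$$\mathcal E=\Omega(\|P-P'\|_{\mathcal F}).\tag{6}$$
To see this, let $\mathcal D,\mathcal D'$ be the two joint laws under $\bar\mu$. Choose an event $E$ with $\mathcal D(E)-\mathcal D'(E)=2a$ equal to their total variation, which is $\Omega(\|P-P'\|_{\mathcal F})$. Put $g=\mathbb 1_E-(\mathcal D(E)+\mathcal D'(E))/2$ and $\ell=(1+wg)/2$ for $w\in[-1,1]$. The two excess risks are $a(1\pm w)/2$, and their expectations sum to at least $a/2$.

Now take $J=2K$ and $N(0)=\binom I0$. Define a path $N(\theta)$, for $0\le\theta\le1$, as follows.

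- In the continuous case, let $N(\theta)=N(0)e^{\theta X}$, with $X$ from Lemma 1.
- In the discrete case, fix $A\in\mathcal S\setminus\{I\}$. Move linearly from $\binom I0$ to $\binom0I$, and then to $\binom A0$.

Both paths have full column rank throughout. Choose $\eta$ so small that $P^\theta:=P^{N(\theta)}$ is $1$-Lipschitz in $\theta$ and
$$\gamma:=\big(1+\eta\max_{\theta,j,k}|N(\theta)_{jk}|\big)^r-1\le1/11.$$
By compactness, indicators of points give Assumption 2 along the path, for some $\sigma_0>0$.

Let $\mathsf T$ be the transition kernel of the chain. Over $r$ unlabeled rounds, the conditional law of the hidden state evolves as $\nu\mapsto\nu\mathsf M/(\nu\mathsf M1)$, for a nonnegative kernel with $|\mathsf M-\mathsf T^r|\le\gamma\mathsf T^r$. Hence
$$\Big\|\frac{\nu\mathsf M}{\nu\mathsf M1}-\frac{\nu'\mathsf M}{\nu'\mathsf M1}\Big\|_1\le\frac{\|(\nu-\nu')\mathsf M\|_1+|(\nu-\nu')\mathsf M1|}{\nu\mathsf M1}\le\frac{1/2+2\gamma}{1-\gamma}\|\nu-\nu'\|_1\le\tfrac34\|\nu-\nu'\|_1.$$
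With $\lambda=(3/4)^{1/r}$, this gives a forgetting property.

**(F)** If the $L$ rounds before $s$ are unlabeled, the law of $Z_s$ given all past observations is within $O(\lambda^L)$ in total variation of its law given only those $L$ observations.

**Discrete case.** Let $n=\lceil1/\Delta\rceil$, and divide the last $2n4^n$ rounds into $4^n$ slots of length $2n$. If $\rho\le e^{-2/\Delta}$ and $\Delta$ is small, all these rounds are unlabeled with probability at least $3/4$. Condition on this event and on the earlier history.

Under the null hypothesis, the conditionals stay at $P^0$. Under alternative $j$, they traverse the path during the first half of slot $j$ and then stay at $P^0A$. Write the likelihood ratio $\Lambda_j$ as a product of ratios of one-step predictive probabilities. These factors equal $1$ before slot $j$, and they are at most $2$ during the transition.

Consider a round that follows the transition by $L$ rounds. Since $A\in\mathcal S$, its observation and the previous $L$ observations have the same unconditional law under both hypotheses. Predictive probabilities are bounded below, so (F) shows that its factor is $1+O(\lambda^L)$.

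It follows that $\Lambda_j=O(2^n)$, and so $\mathbb E_0\Lambda_j^2=O(2^n)$. For $j<j'$, the factors of $\Lambda_j$ from slot $j'$ onward have product $1+O(\lambda^n)$. Moreover, $\Lambda_{j'}$ has conditional mean $1$ given the data before slot $j'$. Thus $\mathbb E_0\Lambda_j\Lambda_{j'}\le1+O(\lambda^n)$.

The uniform mixture of the alternatives therefore has $\chi^2$ divergence $O(2^{-n}+\lambda^n)$ from the null. Since $P^0A\ne P^0$, (6) gives $\mathcal E=\Omega(1)$.

**Continuous case.** Choose an integer $L\asymp\log(1/\Delta)$ with $\lambda^L\le\Delta^2$. If $\rho L>1/4$, the claim follows from the supervised bound. Otherwise, let $\theta$ be a small multiple of $\min\{1,(\Delta/(\rho L^2))^{1/3}\}$. Compare the constant path $P^0$ with the path $P^{\theta_s}$, where $\theta_s=(\theta-(t-s)\Delta)_+$.

The ramp contains $n\le\theta/\Delta$ observed rounds. With probability at least $3/4$, the $L$ rounds before it are unlabeled. Condition on a set of labeled rounds with this property, and partition the ramp from left to right. An unlabeled round forms a *short block*. A labeled round opens a *long block*, which ends after $L$ consecutive unlabeled rounds or at round $t-1$. Every block is then preceded by $L$ unlabeled rounds.

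Under each hypothesis, replace the law of each block given the past by its law given the previous $L$ observations. By (F), this changes the joint law by $O(n\lambda^L)=O(\Delta)$ in total variation. We compare the modified laws block by block.

- For a short block at $s$, the emission probabilities on $[s-L,s]$ are within a factor $e^{O(L\Delta)}$ of those of the fixed tuple $P^0e^{\theta_sX}$. That tuple generates the same unlabeled law as $P^0$. So the conditional log-likelihood ratio is $O(L^2\Delta)$.
- A long block with $a$ labels has length at most $a(L+1)$. All emission probabilities are within a factor $e^{O(\theta)}$ of those of $P^0$. So the conditional log-likelihood ratio is $O(aL\theta)$.

By Hoeffding's lemma, a log-likelihood ratio bounded by $h$ in absolute value gives KL divergence at most $h^2/2$. The expected number of long blocks is at most $\rho n$. After each label, a block acquires another with probability at most $\rho L\le1/4$. Hence $\mathbb E\sum a^2=O(\rho n)$. The chain rule bounds the expected divergence by
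$$O(nL^4\Delta^2+\rho nL^2\theta^2)=O(\Delta L^4+\rho L^2\theta^3/\Delta).$$
This can be made smaller than any fixed constant. Finally, $\|P^\theta-P^0\|_{\mathcal F}=\Omega(\theta)$ because $X\ne0$. Pinsker's inequality and (6) complete the proof. ∎

## D Omitted Proofs for Section 3.3

### D.1 Proof of Theorem 2

**Analysis for the class-conditionals.** By Lemma 2, Assumption 4 and a union bound, with probability at least $1-\delta/2$,
$$\xi_{t,n}=O\big(\sqrt{\bar d/n}+c_t(n)+\varepsilon_0\big)\quad\text{for all }t,n.\tag{7}$$
Let $e_t=\|\hat P_t-P_t\|_{\mathcal F}$. Fix $t>n_0+m$, and suppose that
$$\|P_t[\phi_{t-1}]-I\|\le1/(4\kappa).\tag{8}$$
Then $P_t[\phi_{t-1}]^{-1}$ is feasible in Step 1, and its residual is $O(\xi_{t,n})$ by Lemma 2. The chosen probe therefore has a confusion matrix $B=MP_t[\phi_{t-1}]$ with $\|B^{\otimes m}p-p\|=O(\xi_{t,n})$. Moreover,
$$\|B-I\|\le\frac1{3\kappa}+\frac1{4\kappa}+\frac1{12\kappa^2}\le\frac1\kappa.$$
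Rigidity gives $\|B-I\|=O(\xi_{t,n})$. Lemma 2 with $A=I$ then gives $\|\hat P^{(n)}-P_t\|_{\mathcal F}=O(\xi_{t,n})$ for every $n$. By (7) and Lemma 4, with $a$ a suitable multiple of $\sqrt{\bar d}$,
$$e_t\le c_2\min_n\big\{\sqrt{\bar d/n}+c_t(n)+\varepsilon_0\big\},\tag{9}$$
where $c_2\ge1$ does not depend on $c_0$.

We prove (8) by induction. We may assume $\varepsilon_0\le c_0$, since otherwise the theorem is trivial. For small $c_0$ we have $n_0+m\le\bar d/c_0^3$, so $e_t\le2c_0$ for $t\le n_0+m$. If $e_{t-1}\le3c_2c_0$, then $\|\hat P_{t-1}-P_t\|_{\mathcal F}\le(3c_2+1)c_0$. Lemma 3 gives (8) when $c_0$ is small enough. Taking $n=n_0$ in (9) gives $e_t\le3c_2c_0$, which closes the induction.

**Analysis for the priors.** The probe $\phi_t$ depends only on $\hat P_0$, the coins, and the observations with $\zeta_s=1$. Given these, the held-out observations are independent, and $\phi_t(x_s)$ has mean $P_s[\phi_t]\mu_s$. By Lemma 3, $P_s[\phi_t]=I+O(e_t+c_t(n))$ throughout the window.

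Apply Hoeffding's inequality to the held-out observations, and again to $\frac2n\sum_s(1-\zeta_s)\mu_s$. With probability at least $1-\delta/2$, for all $t$ and $n$,
$$\|\hat\mu^{(n)}-\mu_t\|_1=O\big(\sqrt{\log(T/\delta)/n}+v_t(n)+c_t(n)+e_t\big),\tag{10}$$
where $v_t(n)=\max_{t-n\le s\le t}\|\mu_s-\mu_t\|_1$. By Lemma 4, with $a$ a suitable multiple of $\sqrt{\log(T/\delta)}$, the estimate $\hat\mu_t$ attains the minimum of this bound over $n$, up to a constant.

**Overall dynamic regret bound.** Since $\hat\mu_t$ is bounded, the regret in round $t$ is $O(e_t+\|\hat\mu_t-\mu_t\|_1)$. The initial rounds contribute $O(\min\{\bar d,T\})=O(\sqrt{\bar dT})$.

Fix an integer $n'$, and evaluate (9) at the largest power of two not exceeding $\min\{n',t-m\}$. Each increment $\|P_s-P_{s-1}\|_{\mathcal F}$ is counted at most $n'+m$ times, so
$$\sum_te_t=O\big(T\sqrt{\bar d/n'}+\sqrt{\bar dT}+n'C_T+\varepsilon_0T\big).$$
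Choose $n'=\lceil\bar d^{1/3}(T/C_T)^{2/3}\rceil$, or $n'=T$ if $C_T=0$. Since $C_T\le T$, this gives $O(T^{2/3}(\bar dC_T)^{1/3}+\sqrt{\bar dT}+\varepsilon_0T)$. The same calculation for (10) adds $O(T^{2/3}((V_T+C_T)\log(T/\delta))^{1/3})$. ∎

### D.2 Proof of Theorem 3

Use labels $\pm1$ and $\mathcal X=[J]\times\{\pm1\}$ with $J=\lfloor d/2\rfloor$. Let $\mathcal W$ contain all classifiers and $\mathcal F$ all $[0,1]$-valued functions. Fix a small absolute constant $c$, and then take $c_1$ large. Let $h\ge4$ be a power of two in $(c\tau/2,c\tau]$, and put $s_t=(-1)^{\lfloor(t-1)/h\rfloor}$. Consider environments of the form
$$\mu_t(y)=\frac{1+y\alpha_ts_t}2,\qquad P_{t,y}(j,z)=\frac{1+zy\theta_{t,j}}{2J},\qquad\theta_{0,j}=\tfrac12.$$
At the point $(j,-s_t)$, the best prediction is $s_t\operatorname{sign}(\alpha_t-\theta_{t,j})$. The other prediction costs an additional $|\alpha_t-\theta_{t,j}|/(2J)$.

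**Construction.** Let $(H,W)$ be whichever of $(1,V)$, $(d,C)$ and $(\tau,C)$ has the largest product. The number $H^{1/3}(T/W)^{2/3}$ lies in $[H,T]$. Choose a power of two $n\ne h$, with $8\le n\le T/2$, within an absolute factor of it. Put $\epsilon=c\sqrt{H/n}$, so that $\epsilon=O(c)$.

Split time into blocks of length $2n$, and draw a fair sign $\beta$ for each block. Let $\chi_t=\beta$ on the first half of the block and $\chi_t=-\beta$ on the second, except that $\chi_t=0$ on the first and last round of each half. Let $\chi_{t,j}$, for $j\in[J]$, be independent copies of this sequence.

| $(H,W)$ | $\alpha_t$ | $\theta_{t,j}$ |
|---|---|---|
| $(1,V)$ | $1/2+\epsilon\chi_t$ | $1/2$ |
| $(d,C)$ | $1/2$ | $1/2+\epsilon\chi_{t,j}$ |
| $(\tau,C)$ | $1/2+\epsilon\chi_t$ | $1/(4\alpha_t)$ |

**Regret.** In the first two rows, flipping one sign costs KL divergence $O(n\epsilon^2/H)=O(c^2)$, even with all labels. In the third row, $x_t$ has law $(1+zs_t/4)/(2J)$ whatever the signs are. In a constant fraction of the rounds, the best prediction at each point $(j,-s_t)$ is determined by one sign, and $|\alpha_t-\theta_{t,j}|\ge\epsilon$. The learner errs there with probability at least $1/4$. Its expected regret is therefore $\Omega(\epsilon T)=\Omega(T^{2/3}(HW)^{1/3})$.

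**Budgets and separation.** The square wave contributes $O(T/h)$ to $V_T$, which is at most $V/2$. The perturbations have variation $O(\epsilon T/n)=O(cW)$. In the third row this quantity is also $O(cT/\tau)$. Hence $V_T\le V$ and $C_T\le C$.

All $P_t$ lie within $O(c)$ of $P_0$, so the gradual drift condition holds. The two indicators of $z$ have a confusion matrix with singular values $1$ and $\frac1J\sum_j\theta_{t,j}\ge1/4$.

**The pattern.** Since $n\ne h$ are powers of two, $s_t$ agrees on the two halves of each block. Flipping $\beta$ therefore exchanges the two halves of the prior sequence. These halves have equal first entries and equal last entries. So the average of $\mu_t\otimes\mu_{t+1}$ over each aligned stretch of $2\max\{n,h\}$ rounds is a single matrix $p$, independent of the signs.

This matrix has equal marginals, so it is symmetric. Its determinant is $\frac1{16}(1-2/h)+O(\epsilon)\ge1/40$. By Lemma 5, it is $120$-rigid.

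Given an interval $\mathcal I$, remove its complete stretches. On the two remaining pieces, compare with the unperturbed square wave. Both $p$ and each summand change by $O(\epsilon)$, so
$$\Big\|\sum_{t\in\mathcal I}(\mu_t\otimes\mu_{t+1}-p)\Big\|=O\big(\min\{|\mathcal I|,h\}+\epsilon\min\{|\mathcal I|,n+h\}\big)=O\Big(\sqrt{|\mathcal I|(h+\epsilon^2n)}\Big).$$
In the second row the terms involving $\epsilon$ are absent. In the other rows, $\epsilon^2n\le c^2\tau$. The bound is thus at most $\sqrt{\tau|\mathcal I|}$ for small $c$, which is Assumption 4. ∎

## E Technical Lemmas

For a compact set spanning $\mathbb R^K$, Awerbuch and Kleinberg [12] find $K$ elements that express every other element with coefficients in $[-2,2]$. Their method makes $O(K^2\log K)$ calls to a linear optimization oracle. The routine $\mathrm{Probe}(\hat P)$ applies it to $\{\hat Pg:g\in\mathcal F\}$ and obtains $f\in\mathcal F^K$. If $\sigma_{\min}(\hat P[f])\ge\sigma/(4K)$, it returns the probe (1) with $F=\hat P[f]$. Otherwise, or if the set does not span, it returns $\mathbf 1/K$.

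**Lemma 3.** *The probe $\phi=\mathrm{Probe}(\hat P)$ has size $O(1)$. For every $P$ satisfying Assumption 2, $\|P[\phi]-I\|=O(\|\hat P-P\|_{\mathcal F})$.*

*Proof.* The size bound is immediate from (1). Let $e=\|\hat P-P\|_{\mathcal F}$. If $e>\sigma/(2K)$, the claim follows from boundedness. Otherwise, a witness $g$ for Assumption 2 has $\sigma_{\min}(\hat P[g])\ge\sigma/2$. We can write $\hat P[g]=N\hat P[f]$ with $\|N\|\le2K$, so $\sigma_{\min}(\hat P[f])\ge\sigma/(4K)$. Now (1) gives $\|P[\phi]-I\|\le4K^2e/\sigma$. ∎

**Lemma 4 (Lepski's rule [13]).** *Let $n$ range over $1,2,4,\dots,2^k$. Suppose that, in some seminorm, $\|\hat\theta_n-\theta\|\le a/\sqrt n+b(n)$, where $a$ is known and $b$ is nonnegative and nondecreasing. Let $\mathrm{Select}$ return $\hat\theta_n$ for the largest $n$ such that $\|\hat\theta_n-\hat\theta_{n'}\|\le4a/\sqrt{n'}$ for all $n'\le n$. Its error is at most $9\min_n\{a/\sqrt n+b(n)\}$.*

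*Proof.* If $b(1)>a$, comparison with $\hat\theta_1$ bounds the error by $6b(1)$. Otherwise, let $n^*$ be the largest $n$ with $b(n)\le a/\sqrt n$. It passes the test, so the error is at most $6a/\sqrt{n^*}$. This is at most $6a/\sqrt n$ for $n\le n^*$, and at most $6\sqrt2\,b(n)$ for $n>n^*$. ∎

**Lemma 5.** *A symmetric $2\times2$ probability matrix $p$ with $\gamma=|\det p|>0$ is $(3/\gamma)$-rigid.*

*Proof.* Since $\sigma_1(p)\le1$, we have $\sigma_2(p)\ge\gamma$. Write $B=I+ev^\top$ with $e=(1,-1)^\top$, and put $u=pv$. Then
$$B^{\otimes2}p-p=eu^\top+ue^\top+(v^\top pv)\,ee^\top.$$
The sum of the first two terms has Euclidean norm at least $\sqrt2\|e\|\|u\|\ge\sqrt2\gamma\|B-I\|$. The last term has norm at most $\|B-I\|^2$. If $\|B-I\|\le\gamma/3$, the total therefore has norm at least $\gamma\|B-I\|$. ∎
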